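# A spectral theorem for trajectorially reversible second-order Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transition operator of a trajectorially reversible second order Markov chain need not be diagonalizable. We show that it satisfies a spectral theorem all the same. If its local kernels have no eigenvalue below $-b$, where $0\le b\le1$, then its powers are compressions of those of the $2\times2$ matrix of the persistent walk with parameter $b$, the frequency being replaced by a unitary operator. The autocovariances are therefore positive mixtures of those of this walk, and every such mixture can be approached. For $b<1$, we obtain finite-time bounds for which the persistent walk is the model case. We also prove that the eigenvalues of modulus larger than $\sqrt b$ are real, satisfy a min-max principle, and decrease in modulus when backtracking is reduced. In bounded degree, a small perturbation of the conductances can limit the gain of all such chains with the given two-point law to a constant factor. A continuous-time version of the representation applies to Langevin dynamics.

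**Keywords:** second order Markov chains, trajectorial reversibility, spectral theorem, dilation, Peskun ordering, persistent random walk, Langevin dynamics.

**MSC2020:** first: 60J10, secondary: 47A20, 47B50, 60J25, 65C40.

## 1 Introduction

A Monte Carlo chain can be made faster by letting it remember where it came from, as shown by Diaconis, Holmes and Neal [9] and by Neal [19]. The price is the loss of self-adjointness, on which much of the theory of reversible chains rests. Diaconis and Miclo [10] singled out the second order chains whose trajectories remain reversible in law, and asked what this symmetry implies for the spectrum. They proved that an infinitesimal reduction of backtracking improves the spectral gap, outside trivial cases. They also solved a family of examples on Abelian groups by reducing it to a walk on the discrete circle. Our purpose is to show that this last example is universal: every trajectorially reversible second order chain is a compression of a superposition of its modes.

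Let $L$ be an irreducible Markov kernel on a finite set $V$ with $|V|\ge2$, reversible with respect to the probability $\nu$. Put $V_x:=\{y:L(x,y)>0\}$ and $m(x,y):=\nu(x)L(x,y)$. A second order kernel over $L$ is a family $M=(M_y)_{y\in V}$, where the *local kernel* $M_y$ is a Markov kernel on $V_y$. The associated chain evolves by
$$\mathbb P[X_{n+1}=z\mid X_n=y,\ X_{n-1}=x]=M_y(x,z),$$
and we always give $(X_0,X_1)$ the law $m$. On the complex space $H:=\mathbb L^2(m)$, set
$$M[F](x,y):=\sum_zM_y(x,z)F(y,z),\qquad J[F](x,y):=F(y,x).$$
The kernel is *trajectorially reversible*, written $M\in\mathcal R(L)$, if $(X_0,\dots,X_n)$ and $(X_n,\dots,X_0)$ have the same law for all $n$. By [10, Lemma 4], this means that each $M_y$ is reversible with respect to $L(y,\cdot)$.

The spectral gap $\lambda(M)$ is one minus the spectral radius of $M$ on centred functions, and $\lambda(L)$ is defined in the same way. The evolution of the position is described by the operators
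$$P_n[f](x):=\mathbb E[f(X_n)\mid X_0=x]$$
on $\mathbb L^2(\nu)$. They do not form a semigroup in general. For $M\in\mathcal R(L)$ we introduce one local parameter,
$$b(M):=\min\{b\ge0:\ \text{no }M_y\text{ has an eigenvalue smaller than }-b\}\in[0,1].$$
It vanishes for the first order chain, given by $M_y(x,\cdot)=L(y,\cdot)$. It equals $1/(d-1)$ for the non-backtracking walk on a graph of minimum degree $d\ge2$.

The *persistent walk* $(S_n)_{n\ge0}$ with parameter $b\in[0,1]$ starts from $0\in\mathbb Z$, makes a uniform step $\pm1$, and then repeats its previous step with probability $(1+b)/2$, reversing it otherwise. Its local kernels have the eigenvalues $1$ and $-b$. On the circle $\mathbb Z_q$, the Fourier transform reduces it to the matrices [10, (26)]
$$B_\zeta:=\begin{pmatrix}\frac{1+b}2\,\zeta&\frac{1-b}2\\[2pt]\frac{1-b}2&\frac{1+b}2\,\zeta^{-1}\end{pmatrix},\qquad|\zeta|=1.$$
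This expression still makes sense when $\zeta$ is a unitary operator. We also need the polynomials defined by
$$\phi_0(u)=1,\qquad\phi_1(u)=u,\qquad\phi_{n+1}(u)=(1+b)u\,\phi_n(u)-b\,\phi_{n-1}(u),\tag{1}$$
as well as
$$\xi_b(\theta):=\frac{\theta+b/\theta}{1+b},\qquad I_b:=\Big[-\frac{2\sqrt b}{1+b},\frac{2\sqrt b}{1+b}\Big],$$
with the convention $\xi_0(0)=0$. Here is our main result.

**Theorem 1** *Let $M$ be a second order kernel over $L$ and let $b\in[0,1]$. The following assertions are equivalent.*

*(i) $M\in\mathcal R(L)$ and $b(M)\le b$.*

*(ii) There are a unitary operator $U$ on a Hilbert space $\mathcal K$ and an isometry $W:H\to\mathcal K\oplus\mathcal K$, intertwining $J$ with the exchange of the two summands, such that*
$$\forall\,n\ge0,\qquad M^n=W^*B_U^n\,W.$$

*When they hold, there is a unique measure $\mathcal E$ on $[-1,1]$, with values in the nonnegative self-adjoint operators of $\mathbb L^2(\nu)$, such that*
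$$\forall\,n\ge0,\qquad P_n=\int\phi_n(u)\,\mathcal E(du).\tag{2}$$
*For centred $f$, the measure $\langle f,\mathcal Ef\rangle$ is carried by $I_b$ and by the points $\xi_b(\theta)$, where $\theta$ is an eigenvalue of $M$ on centred functions with $|\theta|>\sqrt b$.*

*Conversely, for every probability $\sigma$ on $[-1,1]$, the sequence $(\int\phi_n\,d\sigma)_{n\ge0}$ is a pointwise limit of autocorrelation sequences of finite trajectorially reversible chains with $b(M)=b$.*

For $b=0$ we have $\phi_n(u)=u^n$, and (2) has the form of the spectral theorem for reversible chains. For $b=1$ we have $\phi_n(\cos t)=\cos(nt)$, and (2) is the Herglotz representation of a stationary sequence. Theorem 1 interpolates between the two. Its last assertion shows that it identifies exactly the closure of the set of possible autocorrelations.

We turn to the eigenvalues. Fix $b\in[b(M),1)$. Let $\theta_1^\pm(M)\ge\theta_2^\pm(M)\ge\cdots$ be the real eigenvalues of $\pm M$ larger than $\sqrt b$, with multiplicities, the list being continued by the value $\sqrt b$. Let $\ell_1^\pm\ge\ell_2^\pm\ge\cdots$ be the eigenvalues of $\pm L$, continued by $-1$. For $\beta\in[0,1)$, put
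$$\psi_\beta(\ell):=\begin{cases}\frac12\Big((1+\beta)\ell+\sqrt{(1+\beta)^2\ell^2-4\beta}\Big)&\text{if }\ell\ge2\sqrt\beta/(1+\beta),\\ \sqrt\beta&\text{otherwise.}\end{cases}$$
For $M,M'\in\mathcal R(L)$, write $M\preceq M'$ if $M_y\le M'_y$ as quadratic forms for all $y$. This holds when $M$ backtracks less than $M'$ in the sense of Peskun and Neal, namely when $M_y(x,z)\ge M'_y(x,z)$ for all $z\ne x$.

**Theorem 2** *Let $M\in\mathcal R(L)$ and $b(M)\le b<1$.*

*(i) The eigenvalues of $M$ of modulus larger than $\sqrt b$ are real and have no nontrivial Jordan block.*

*(ii) If $M\preceq M'$, then $\theta_j^\pm(M)\le\theta_j^\pm(M')$ for all $j$, both lists being formed with the same $b$.*

*(iii) For all $j$, we have $\theta_j^\pm(M)\ge\psi_b(\ell_j^\pm)$. If $\beta\in[0,b]$ is such that $M_y\le-\beta$ on the $L(y,\cdot)$-centred functions for every $y$, then also $\theta_j^\pm(M)\le\psi_\beta(\ell_j^\pm)\vee\sqrt b$.*

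In particular, with the notations of (iii),
$$\psi_b(1-\lambda(L))\ \le\ (1-\lambda(M))\vee\sqrt b\ \le\ \psi_\beta(1-\lambda(L))\vee\sqrt b.\tag{3}$$
The examples of [10, Theorem 2] have $\beta=b$, so their explicit eigenvalues become comparison bounds for general chains. Part (ii) is a global counterpart of the infinitesimal result [10, Theorem 1]. At the end of their Section 3, Diaconis and Miclo left open whether second order kernels admit a variational formula, and whether Neal's ordering is related to the spectrum. Part (ii) and Proposition 12 below answer both questions outside the disc of radius $\sqrt b$. We do not locate the eigenvalues inside this disc.

The representation (2) gives information at finite times which eigenvalues alone do not provide for a non-normal operator.

**Theorem 3** *Let $M\in\mathcal R(L)$, $b(M)\le b<1$ and $n\ge1$, and let $S$ be the persistent walk with parameter $b$.*

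*(i) With $\rho:=(1-\lambda(M))\vee\sqrt b$, the operator norm in $\mathbb L^2(\nu)$ satisfies*
$$\|P_n-\nu\|\ \le\ \phi_n(\xi_b(\rho))\ \le\ \Big(1+\frac{1-b}{1+b}\,n\Big)\rho^n.$$

*(ii) If $V',V''\subset V$ are at distance at least $r\ge0$ in the graph of $L$, then*
$$\mathbb P[X_0\in V',X_n\in V'']\le\sqrt{\nu(V')\nu(V'')}\ \mathbb P[|S_n|\ge r],$$
*and $\mathbb P[|S_n|\ge r]\le2\exp\big(-\frac{1-b}{1+b}\frac{r^2}{2n}\big)$.*

*(iii) If $g:V^2\to[-1,1]$ is antisymmetric, then for every integer $p\ge1$,*
$$\mathbb E\Big[\Big(\sum_{k=0}^{n-1}g(X_k,X_{k+1})\Big)^{2p}\Big]\le\mathbb E[S_n^{2p}].$$

*For each $b$, the first inequality of (i) and the inequality (iii) are equalities at all times on a suitable circle.*

By (3), a large improvement of a small gap requires $b(M)$ to be close to $1$. Whether this is possible depends on the arithmetic of $L$. Put $\Delta:=\max_x|V_x|$ and
$$\delta_x:=\min\Big\{\Big|\sum_yL(x,y)\eta(y)\Big|\ :\ \eta\in\{-1,0,1\}^{V_x},\ \eta\ne0\Big\},\qquad\delta:=\min_x\delta_x.$$
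We also use Chatterjee's singular value gap [8], namely $s(M):=\min\|F-MF\|$ over centred $F$ of norm one. Since $\|M^n-m\|\ge1-ns(M)$, relaxation takes a time at least of order $1/s(M)$.

**Theorem 4** *(i) If $\delta>0$, then every $M\in\mathcal R(L)$ satisfies $\lambda(M)\le8\Delta^4\delta^{-2}\lambda(L)$. The factor can be replaced by $4\Delta^2/\delta$ when $\lambda(L)<\delta^2/(8\Delta^4)$.*

*(ii) Consider a connected simple graph of maximum degree $\Delta\ge1$, whose simple random walk has second largest eigenvalue $1-\lambda_0$. Give its edges independent conductances, uniform on $[1,1+\epsilon]$ with $0<\epsilon\le1$, and let $L$ be the weighted walk. Then*
$$\mathbb E\Big[\max_{M\in\mathcal R(L)}s(M)\Big]\le128\,\Delta^3\,3^\Delta\,\epsilon^{-1}\lambda_0.$$

The square-root acceleration on Abelian groups, conjectured in [10] and established in continuous time by Eberle and Lörler [11], is thus unstable within the class $\mathcal R(L)$. We do not claim that the dependence on $\Delta$ is optimal.

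Let us describe the closest earlier work. The factorization of $M$ into an involution and a reversible kernel is used by Neal [19] and, in general form, by Andrieu and Livingstone [3]. They order asymptotic variances, and it is pointed out in [3] that this gives no information on the speed of convergence.

For the non-backtracking walk on a regular graph, (2) is the Chebyshev expansion of Alon, Benjamini, Lubetzky and Sodin [1], and a reduction to $2\times2$ blocks appears in Lubetzky and Peres [17]. In that case the local kernels have only two eigenvalues, the same at all points, and no enlargement of the space is needed. For irregular graphs, see the localization of non-real poles of the zeta function by Kotani and Sunada [14], the biregular case in Kempton [13], the bounded degree comparisons of Anantharaman [2], and the study of real eigenvalues by Mulas and Torres [18].

On the side of operator theory, our construction follows the pattern of the classical unitary dilations [21]. For $b>0$, the existence of the operators of Proposition 6 could also be extracted from Boca's free products of completely positive maps [5]. We give a direct proof, and we are not aware of an earlier form of Theorem 1. The method behind Theorem 2 is that of spectra of definite type, for which reality criteria and variational principles are known [15, 16]. The proof of Theorem 3 (ii) is Carne's [6], once (2) is available.

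The paper is organized as follows. Theorem 1 is proved in the next section and Theorem 2 in Section 3. Section 4 is devoted to Theorem 3 and Section 5 to Theorem 4. The last section treats continuous time, where the persistent walk is replaced by a damped harmonic oscillator.

## 2 Trajectorial reversibility and dilations

We enlarge the space so that the local kernels have only the eigenvalues $1$ and $-b$, while preserving all the powers of $M$ after compression. Scalar products are linear in their second argument. We identify $\mathbb L^2(\nu)$ with the functions of the first coordinate in $H$, and call $\Pi$ the orthogonal projection onto it. Thus $P_n=\Pi M^n\Pi$ and $L=\Pi J\Pi$ on $\mathbb L^2(\nu)$.

**Lemma 5** *The operator $J$ is a self-adjoint involution, and $N:=JM$ fixes the elements of $\mathbb L^2(\nu)$. Assertion (i) of Theorem 1 holds if and only if $N$ is self-adjoint and $-b\le N\le1$.*

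**Proof**

The first claim comes from the symmetry of $m$. We have $N[F](y,x)=\sum_zM_y(x,z)F(y,z)$. So $N$ is the orthogonal direct sum of the $M_y$, acting on the spaces $\mathbb L^2(L(y,\cdot))$ weighted by $\nu(y)$. The other claims follow. ■

The next result uses neither finite dimension nor the Markov property.

**Proposition 6** *Let $J$ be a self-adjoint involution on a Hilbert space $H$, let $b\in[0,1]$, and let $N$ be self-adjoint with $-b\le N\le1$. Put $M:=JN$. There are a Hilbert space $\mathcal K\supset H$ and self-adjoint involutions $\widetilde J,R$ on $\mathcal K$, with $\widetilde J$ extending $J$, such that the following holds with*
$$U:=\widetilde JR,\qquad A:=\tfrac12(U+U^*),\qquad WF:=2^{-1/2}(F,JF).$$

*(a) For all $n\ge0$, $M^n=W^*B_U^nW$.*

*(b) If $Nf=f$ and $Ng=g$, then $\langle g,M^nf\rangle=\langle g,\phi_n(A)f\rangle$ for all $n\ge0$.*

**Proof**

Let $D:=((1-N)(N+b))^{1/2}$ and consider the self-adjoint operators on $H\oplus H$
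$$\Gamma:=\begin{pmatrix}N&D\\D&1-b-N\end{pmatrix},\qquad\Gamma_0:=\begin{pmatrix}0&\sqrt b\\\sqrt b&1-b\end{pmatrix}.$$
Each has commuting entries, trace $1-b$ and determinant $-b$. Let $\mathcal K$ be the space of square summable sequences $(F_0,F_1,\dots)$ in $H$, where $H$ is identified with the coordinate $0$. Define
$$\widetilde N:=\Gamma\oplus\Gamma_0\oplus\Gamma_0\oplus\cdots,\qquad\widetilde J(F_0,F_1,F_2,F_3,F_4,\dots):=(JF_0,F_2,F_1,F_4,F_3,\dots).$$
By the Cayley-Hamilton identity, $\widetilde N^2=(1-b)\widetilde N+b$. Hence $R:=(2\widetilde N-1+b)/(1+b)$ is a self-adjoint involution. Set
$$\widetilde M:=\widetilde J\widetilde N=\tfrac{1+b}2\,U+\tfrac{1-b}2\,\widetilde J.$$
On sequences whose odd coordinates vanish, we compute
$$\widetilde M(F_0,0,F_2,0,F_4,\dots)=(MF_0,\,0,\,DF_0,\,0,\,\sqrt b\,F_2,\,0,\,\sqrt b\,F_4,\dots).$$
So what leaves the coordinate $0$ never returns to it, and the compression of $\widetilde M^n$ to $H$ is $M^n$.

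Extend $W$ to an isometry on $\mathcal K$ by $\widetilde WF:=2^{-1/2}(F,\widetilde JF)$. From $U^*\widetilde J=\widetilde JU$ we get $B_U\widetilde W=\widetilde W\widetilde M$, and (a) follows.

The operator $A=(\widetilde JR+R\widetilde J)/2$ is a self-adjoint contraction which commutes with $\widetilde J$ and $R$. The matrix $B_U$ has commuting entries, trace $(1+b)A$ and determinant $b$. Transporting its Cayley-Hamilton identity through $\widetilde W$ gives
$$\widetilde M^2=(1+b)A\widetilde M-b.\tag{4}$$
If $Nf=f$, then $Df=0$, so $Rf=f$ and $\widetilde Mf=\widetilde Jf$. Likewise $Rg=g$. For any polynomial $Q$, it follows that
$$\langle g,Q(A)Af\rangle=\tfrac12\langle g,Q(A)\widetilde Jf\rangle+\tfrac12\langle Rg,Q(A)\widetilde Jf\rangle=\langle g,Q(A)\widetilde Mf\rangle.$$
Thus the identity $\langle g,Q(A)\widetilde M^nf\rangle=\langle g,Q(A)\phi_n(A)f\rangle$ holds for all $Q$ when $n=0$ or $1$. By (1) and (4), it extends to all $n$ by induction. Taking $Q=1$ gives (b). ■

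We record three expressions for the polynomials (1). Here $T_k$ is the Chebyshev polynomial, defined by $T_k(\cos t)=\cos(kt)$.

**Lemma 7** *We have*
$$\phi_n(\cos t)=\mathbb E[e^{itS_n}]\quad(t\in\mathbb C),\qquad\text{that is,}\qquad\phi_n=\sum_k\mathbb P[|S_n|=k]\,T_k,\tag{5}$$
*and for small $z$,*
$$(1+b)\sum_{n\ge0}\phi_n(u)z^n=b+\frac{1-b^2z^2}{1-(1+b)uz+bz^2}.\tag{6}$$
*If $\theta+\theta'=(1+b)u$ and $\theta\theta'=b$, then for $n\ge1$,*
$$(1+b)\phi_n(u)=\theta^n+\theta'^{\,n}+(1-b)\sum_{k=1}^{n-1}\theta^k\theta'^{\,n-k}.\tag{7}$$

**Proof**

Let $Y_n:=S_n-S_{n-1}$. Given the path up to time $n\ge1$, the mean of $Y_{n+1}$ is $bY_n$. So the conditional mean of $e^{itY_{n+1}}+be^{-itY_n}$ is $(1+b)\cos t$. Multiplying by $e^{itS_n}$ shows that $\mathbb E[e^{itS_n}]$ satisfies (1), whence (5).

By (1), the generating function of the $\phi_n(u)$ is $(1-buz)/(1-(1+b)uz+bz^2)$, which is (6). Writing the denominator as $(1-\theta z)(1-\theta'z)$ and expanding gives (7). ■

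**Proof of Theorem 1**

Lemma 5 and Proposition 6 (a) show that (i) implies (ii). Conversely, assume (ii) and call $J_0$ the exchange of the summands. Then $JM=W^*J_0B_UW$, where
$$J_0B_U=\frac{1-b}2+\frac{1+b}2\begin{pmatrix}0&U^*\\U&0\end{pmatrix}$$
is self-adjoint with spectrum in $\{-b,1\}$. Lemma 5 gives (i).

Let $\mathcal E$ be the compression to $\mathbb L^2(\nu)$ of the spectral resolution of $A$. Proposition 6 (b) gives (2). Since $\phi_n$ has degree exactly $n$, (2) determines the moments of $\mathcal E$, and hence $\mathcal E$ itself.

Let $f$ be centred and $\sigma:=\langle f,\mathcal Ef\rangle$. By (2) and (6) with $z=1/\theta$, we have for large $|\theta|$
$$(1+b)\theta\,\langle f,(\theta-M)^{-1}f\rangle=b\|f\|^2+\frac{\theta^2-b^2}{(1+b)\theta}\int\frac{\sigma(du)}{\xi_b(\theta)-u}.$$
The map $\xi_b$ is a conformal bijection from $\{|\theta|>\sqrt b\}$ onto $\mathbb C\setminus I_b$, and $\theta^2\ne b^2$ on its domain. So the Stieltjes transform of $\sigma$ extends holomorphically to $\mathbb C\setminus I_b$, deprived of the images of the eigenvalues of $M$ on centred functions. The Stieltjes inversion formula gives the assertion on the support.

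Finally, consider the persistent walk on $\mathbb Z_q$, $q\ge3$, started from the uniform law. For a probability vector $(p_k)_{0<k<q/2}$, let $f(x):=\sum_k\sqrt{2p_k}\cos(2\pi kx/q)$. This function is centred and has norm one, and (5) gives
$$\langle f,P_nf\rangle=\sum_kp_k\,\phi_n(\cos(2\pi k/q)).$$
The measures $\sum_kp_k\delta_{\cos(2\pi k/q)}$ are weakly dense among the probabilities on $[-1,1]$, which proves the last assertion. ■

**Remark 8** Let $(\tau_n)$ be the walk on the nonnegative integers which starts from $0$, always jumps from $0$ to $1$, and elsewhere jumps down or up with odds $b:1$. By (1), $\mathbb E[\phi_{\tau_n}(u)]=u^n$, so (2) is equivalent to
$$\mathbb E[P_{\tau_n}]=\int u^n\,\mathcal E(du).$$
Reading the chain at these random lags thus restores the moment property of reversible chains. When $b=1/(d-1)$, $\tau_n$ is the distance to the origin of the simple random walk on the $d$-regular tree, and the $\phi_n$ are the spherical functions of this tree [7]. Then (2) says that the autocovariances are radial positive definite functions on the tree, although $L$ may have no regularity at all. □

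**Remark 9** Proposition 6 gives (2) on any measurable state space, provided the trajectorially reversible chain satisfies
$$\mathbb E[F(X_1,X_0)F(X_1,X_2)]\ge-b\,\mathbb E[F(X_0,X_1)^2]$$
for all real square integrable $F$. It also applies to a trajectorially reversible chain of order $k\ge2$ observed every $k-1$ steps. In that case, take for $H$ the functions of $(X_0,\dots,X_{k-1})$, for $J$ the reversal of this block, and for $M$ the transition operator over $k-1$ steps. □

## 3 Global improvement of spectrum

Here we count the eigenvalues of $M$ by means of a self-adjoint pencil. In the next three statements, $J$ is any self-adjoint involution on a finite dimensional Hilbert space, $N$ is self-adjoint with $-b\le N\le1$, where $0\le b<1$, and $M=JN$. We write $\theta_j$ for $\theta_j^+(M)$ and $d_\pm$ for the dimension of $\ker(J\mp1)$. Negative eigenvalues are covered by replacing $J$ with $-J$. Everything rests on the inequality
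$$N^2\le(1-b)N+b.\tag{8}$$

**Lemma 10** *Let $MF=\theta F$ with $F\ne0$ and $|\theta|>\sqrt b$. Then $\theta$ is real, $\theta\langle F,JF\rangle>0$, and $F$ is not in the range of $M-\theta$.*

**Proof**

We have $NF=\theta JF$, so (8) gives
$$0<(|\theta|^2-b)\|F\|^2\le(1-b)\langle F,NF\rangle=(1-b)\,\theta\langle F,JF\rangle.$$
Since $\langle F,JF\rangle$ is real, the first two claims follow. If $F=(M-\theta)G$, then $\langle F,JF\rangle=\langle(N-\theta J)F,G\rangle=0$, a contradiction. ■

Denote by $n_+(K)$ the number of positive eigenvalues of a self-adjoint operator $K$.

**Lemma 11** *For $t>\sqrt b$, we have $n_+(N-tJ)=d_-+|\{j:\theta_j>t\}|$.*

**Proof**

The equality holds for large $t$. Both sides are locally constant outside the eigenvalues of $M$, because $\ker(N-tJ)=\ker(M-t)$.

Let $t_0>\sqrt b$ be an eigenvalue, and let $H_+,H_0,H_-$ be the positive, null and negative spectral subspaces of $N-t_0J$. By Lemma 10, $J$ is positive definite on $H_0$, and $\dim H_0$ is the multiplicity of $t_0$. So there is $c>0$ such that, for $F\in H_+$, $G\in H_0$ and $\epsilon>0$,
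$$\langle F+G,(N-(t_0-\epsilon)J)(F+G)\rangle\ge(c-\epsilon)\|F\|^2-2\epsilon\|F\|\|G\|+c\epsilon\|G\|^2.$$
For small $\epsilon$, the operator $N-(t_0-\epsilon)J$ is therefore positive definite on $H_+\oplus H_0$. By continuity, it is negative definite on $H_-$. In the same way, $N-(t_0+\epsilon)J$ is positive definite on $H_+$ and negative definite on $H_0\oplus H_-$. Both sides of the announced equality are thus right-continuous at $t_0$ and have the same jump there. ■

**Proof of Theorem 2**

Part (i) is Lemma 10. If $M\preceq M'$, then $-b\le N\le N'\le1$, where $N':=JM'$. So $n_+(N\mp tJ)\le n_+(N'\mp tJ)$, and Lemma 11 gives (ii). This argument applies to any two ordered self-adjoint operators with spectra in $[-b,1]$, whether Markovian or not.

For $\beta\in[0,b]$, let $N_\beta:=(1+\beta)\Pi-\beta$. We always have $N\ge N_b$, and the additional assumption of (iii) means that $N\le N_\beta$. It remains to compute the eigenvalues $\theta>\sqrt b$ of $JN_\beta$. The equation $JN_\beta F=\theta F$ reads $(1+\beta)\Pi F=(\beta+\theta J)F$. Since $\theta>\beta$, it is equivalent to
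$$F=\frac{1+\beta}{\theta^2-\beta^2}\,(\theta J-\beta)f,\qquad f=\Pi F.$$
As $\Pi Jf=Lf$, these two relations are compatible exactly when $Lf=\xi_\beta(\theta)f$. So $\Pi$ is a bijection from $\ker(JN_\beta-\theta)$ onto $\ker(L-\xi_\beta(\theta))$. The function $\xi_\beta$ is increasing on $[\sqrt\beta,\infty)$, with inverse $\psi_\beta$. Hence
$$\theta_j^+(JN_\beta)=\psi_\beta(\ell_j^+)\vee\sqrt b.$$
Replacing $J$ by $-J$ replaces $L$ by $-L$, and (iii) follows. ■

The bounds (3) are a consequence of the identities $(1-\lambda(M))\vee\sqrt b=\theta_2^+\vee\theta_1^-$ and $1-\lambda(L)=\ell_2^+\vee\ell_1^-$. We now give the variational formula.

**Proposition 12** *For $1\le j\le d_+$,*
$$\theta_j=\sqrt b\ \vee\ \inf_{\mathcal V}\ \max_{F\in\mathcal V\setminus\{0\}}\frac{\langle F,NF\rangle}{\langle F,JF\rangle},$$
*where $\mathcal V$ runs over the subspaces of dimension $d_+-j+1$ on which the denominator is positive definite.*

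For a second order chain and a real function $F$, this quotient is
$$\frac{\mathbb E[F(X_1,X_0)F(X_1,X_2)]}{\mathbb E[F(X_0,X_1)F(X_1,X_0)]}.$$

**Proof**

Fix $t>\sqrt b$. Let $K:=N-tJ$ and let $\mathcal V_t$ be its nonpositive spectral subspace. By Lemma 11, $\theta_j\le t$ if and only if $\dim\mathcal V_t\ge d_+-j+1$. This is the case when the quotient is at most $t$ on some admissible $\mathcal V$.

For the converse, it suffices to see that $J$ is positive definite on $\mathcal V_t$, since we can then choose $\mathcal V\subset\mathcal V_t$. With $G:=(1-b)/2-K$, inequality (8) becomes
$$t(GJ+JG)\ge K^2-(1-b)K+t^2-b.$$
The operator $G$ preserves $\mathcal V_t$, and both $G$ and the right-hand side are positive definite there. Let $F$ be an eigenvector of the compression of $J$ to $\mathcal V_t$, with eigenvalue $\mu$. Testing the inequality on $F$ gives $2t\mu\langle F,GF\rangle>0$, so $\mu>0$. ■

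We can now follow the interpolation of [10] beyond its starting point.

**Corollary 13** *Let $M^{(0)}$ be the first order kernel and let $M^{(1)}\in\mathcal R(L)$ satisfy $M^{(1)}\preceq M^{(0)}$. Put $M^{(a)}:=(1-a)M^{(0)}+aM^{(1)}$ and $b_1:=b(M^{(1)})$. There is $a_0\in[0,1]$ such that $\lambda(M^{(a)})$ is nondecreasing on $[0,a_0]$ and $\lambda(M^{(a)})\ge1-\sqrt{ab_1}$ on $(a_0,1]$.*

**Proof**

Let $r(a):=1-\lambda(M^{(a)})$, which is continuous in $a$. For $a\le a'$, we have $M^{(a')}\preceq M^{(a)}$ and $b(M^{(a')})=a'b_1$. Theorem 2 (ii) gives
$$r(a')\le r(a)\vee\sqrt{a'b_1},$$
and this is trivially true if $a'b_1=1$. Take for $a_0$ the smallest $a$ such that $r(a)\le\sqrt{ab_1}$, or $1$ if there is none. ■

**Example 14** Consider the non-backtracking walk on a connected graph whose degrees lie in $[d,\Delta]$, with $d\ge3$. On centred functions, $M_y$ is the multiplication by $-1/(\deg(y)-1)$. So Theorems 1 to 3 apply with $b=1/(d-1)$ and $\beta=1/(\Delta-1)$. For $\sqrt\beta<\ell<1$ we have $\xi_\beta(\ell)>\ell$, and hence $\psi_\beta(\ell)<\ell$. By (3), $\lambda(M)>\lambda(L)$ as soon as $(d-1)^{-1/2}<1-\lambda(L)<1$. □

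**Example 15** Second order chains serve as models for lumped molecular dynamics, which was one of the motivations of [10]. Let $(Z_n)$ be a finite, irreducible, stationary and reversible chain, with kernel $P$ and eigenvalues $p_1\ge p_2\ge\cdots$. Let $Y_n:=\pi(Z_n)$, where $\pi$ maps onto $V$. Define $L$ and $M$ from the laws of $(Y_0,Y_1)$ and $(Y_0,Y_1,Y_2)$, and set
$$C[h](x,y):=\mathbb E[h(Z_0)\mid Y_0=x,Y_1=y].$$
Given $Z_1$, the variables $Z_0$ and $Z_2$ are independent with the same law. So $N=CC^*$ and $b(M)=0$. The whole spectrum of $M$ is real, and $P_n=\int u^n\,\mathcal E(du)$.

The nonzero eigenvalues of $M$ are those of $C^*JC$. For real $h$, let $h_i:=\mathbb E[h(Z_i)\mid Y_0,Y_1]$. Then
$$\langle h,C^*JCh\rangle=\mathbb E[h_0h_1]\le\tfrac14\mathbb E[(h_0+h_1)^2]\le\tfrac14\mathbb E[(h(Z_0)+h(Z_1))^2]=\tfrac12\langle h,(1+P)h\rangle.$$
Together with Theorem 2, this gives $\ell_j^+\le\theta_j^+(M)\le(1+p_j)/2$ for $j\le|V|$. So the relaxation times $1/(1-\theta_j^+)$ of the second order model are at least those of the first order model, and at most twice the true ones. □

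## 4 The extremal case

Thanks to (2), the estimates of Theorem 3 reduce to properties of the polynomials $\phi_n$.

**Proof of Theorem 3**

(i) The operator $P_n$ is self-adjoint. For centred $f$, Theorem 1 shows that $\langle f,\mathcal Ef\rangle$ is carried by $\{|u|\le\xi_b(\rho)\}$. For such $u$, the numbers $\theta,\theta'$ of Lemma 7 can be ordered so that $\sqrt b\le|\theta|\le\rho$.

By (7) and $\theta\theta'=b$, the value $\phi_n(u)$ is a combination of the $\theta^k+\theta'^{\,k}$, $0\le k\le n$, with nonnegative coefficients independent of $u$. The modulus of each of these terms is at most $|\theta|^k+|\theta'|^k$, which is nondecreasing in $|\theta|\ge\sqrt b$. Hence $|\phi_n(u)|\le\phi_n(\xi_b(\rho))$. Bounding each monomial in (7) by $\rho^n$ gives the second inequality.

(ii) Let $C_k:=\int T_k\,d\mathcal E$, which is a self-adjoint contraction. By (2) and (5),
$$P_n=\sum_k\mathbb P[|S_n|=k]\,C_k.$$
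Since $T_k$ is a linear combination of $\phi_0,\dots,\phi_k$, the operator $C_k$ is a linear combination of $P_0,\dots,P_k$. So $\langle\mathbb 1_{V'},C_k\mathbb 1_{V''}\rangle=0$ for $k<r$, and the first bound follows.

For $t>0$, let $\theta>1$ solve $\xi_b(\theta)=\cosh t$. As $b/\theta\le\cosh t\le\theta$, the recurrence (1) shows that $\phi_n(\cosh t)$ is a convex combination of $\theta^n$ and $(b/\theta)^n$. The weighted arithmetic-geometric mean inequality gives $\xi_b(\theta)\ge\theta^{(1-b)/(1+b)}$. Therefore
$$\mathbb E[e^{tS_n}]=\phi_n(\cosh t)\le\theta^n\le\exp\Big(\frac{1+b}{1-b}\,\frac{nt^2}2\Big),$$
and Chernoff's bound gives the Gaussian estimate.

(iii) Let $\Sigma_n$ be the sum in the statement and $\chi_n(t):=\mathbb E[e^{it\Sigma_n}]$. For real $t$, the antisymmetry of $g$ makes $J_t:=e^{itg}J$ a self-adjoint involution, and $\chi_n(t)=\langle\mathbb 1,(J_tN)^n\mathbb 1\rangle$. Proposition 6 (b), applied to $J_t$ and $N$, provides a probability $\sigma_t$ on $[-1,1]$ such that $\chi_n(t)=\int\phi_n\,d\sigma_t$ for all $n$.

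The function $c_k(t):=\int T_k\,d\sigma_t$ is bounded by $1$ on $\mathbb R$. It is also a linear combination of $\chi_0,\dots,\chi_k$ with constant coefficients, so it is entire of exponential type at most $k$. Bernstein's inequality [4, Chapter 11] states that $\sup_{\mathbb R}|c'|\le k\sup_{\mathbb R}|c|$ for such functions. Iterating it, we get $|c_k^{(2p)}(0)|\le k^{2p}$. By (5),
$$\mathbb E[\Sigma_n^{2p}]=|\chi_n^{(2p)}(0)|\le\sum_k\mathbb P[|S_n|=k]\,k^{2p}=\mathbb E[S_n^{2p}].$$

For the equality cases, take the persistent walk on $\mathbb Z_q$, with $q\ge3$ odd and $\cos(\pi/q)>2\sqrt b/(1+b)$. Then (3), with $\beta=b$, gives $\xi_b(\rho)=\cos(\pi/q)$. By (5), $\phi_n(-\cos(\pi/q))=(-1)^n\phi_n(\cos(\pi/q))$ is an eigenvalue of $P_n-\nu$. This gives equality in (i). In (iii), take $g(x,x\pm1)=\pm1$. ■

## 5 Limits to the improvement

A local kernel can have an eigenvalue close to $-1$ only if two disjoint sets of neighbors, not both empty, have almost the same weight. The following quantitative form uses a thresholding argument of the kind found in Trevisan [22].

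**Lemma 16** *If $M\in\mathcal R(L)$, every eigenvalue $\mu$ of $M_x$ satisfies $1+\mu\ge\delta_x/\Delta^2$.*

**Proof**

Let $g$ be a real eigenvector with $\max|g|=1$. The values of $|g|$, together with $0$, form at most $\Delta+1$ points of $[0,1]$. So two consecutive ones, $u<v$, satisfy $v-u\ge1/\Delta$. Put $\eta:=\mathrm{sign}(g)\mathbb 1_{\{|g|\ge v\}}$, which is not identically zero. Considering in turn the values $0,1,2$ of $|\eta(y)+\eta(z)|$, we see that
$$\forall\,y,z\in V_x,\qquad(g(y)+g(z))^2\ge\Delta^{-2}|\eta(y)+\eta(z)|.$$
Integrate this with respect to $L(x,y)M_x(y,z)$, whose two marginals are $L(x,\cdot)$. The left-hand side gives $2(1+\mu)\sum_yL(x,y)g(y)^2\le2(1+\mu)$. The right-hand side gives at least $2\delta_x/\Delta^2$. ■

**Proof of Theorem 4**

(i) By Lemma 16, we can take $b=1-\delta/\Delta^2$, so that $1-\sqrt b\ge\delta/(2\Delta^2)$. Assume first that $\lambda(L)<\delta^2/(8\Delta^4)$. Then $\lambda(L)<(1-\sqrt b)^2/(1+b)$, which means that $\theta:=\psi_b(1-\lambda(L))>\sqrt b$. The first inequality of (3) gives $\lambda(M)\le1-\theta$, whence
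$$\lambda(L)=1-\xi_b(\theta)=\frac{(1-\theta)(\theta-b)}{(1+b)\theta}\ge\frac{1-\sqrt b}2\,\lambda(M)\ge\frac\delta{4\Delta^2}\,\lambda(M).$$
In the remaining case, $\lambda(M)\le1\le8\Delta^4\delta^{-2}\lambda(L)$.

(ii) Since $s(M)\le2$, we may assume that $\lambda_0\le1$. We work with real functions, and call $F$ even or odd if $JF=F$ or $JF=-F$. Let $m_0$ be the uniform law on oriented edges, so that $m_0/2\le m\le2m_0$. Let $f$ be a normalized eigenfunction of the simple random walk for the eigenvalue $1-\lambda_0$. Put $\nabla f(x,y):=f(x)-f(y)$ and $\bar f:=(f+Jf)/2$. Then
$$m_0[(\nabla f)^2]=2\lambda_0,\qquad\mathrm{Var}_m(\bar f)\ge\tfrac12\mathrm{Var}_{m_0}(\bar f)=\tfrac12(1-\lambda_0/2)\ge\tfrac14.$$
Set $w(x,y):=(\delta_x+\delta_y)/(2\Delta^2)$, which is almost surely positive, and $\mathcal D:=m[(\nabla f)^2/w]$.

Fix $M\in\mathcal R(L)$ and let $K:=J-N$. For odd $h$, Lemma 16 and the symmetry of $h^2$ give $\langle h,(1+N)h\rangle\ge m[wh^2]$. Consider $F=\alpha+\tau f+h$, with $\alpha,\tau\in\mathbb R$ and $h$ odd. Using $K\mathbb 1=0$, $Nf=f$ and $\langle f,Jf\rangle\le\|f\|^2$, we find
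$$\langle F,KF\rangle\le-4\tau\langle f,h\rangle-\langle h,(1+N)h\rangle\le m[-2\tau h\nabla f-wh^2]\le\tau^2\mathcal D.$$
The even part of $F$ is $\alpha+\tau\bar f$, so $\|F\|^2\ge\tau^2/4$. Since $\bar f$ is not constant, these functions $F$ form a space of dimension $d_-+2$. Thus $K$ has at least $d_-+2$ eigenvalues not exceeding $4\mathcal D$.

On the other hand, $K$ is nonnegative on even functions, so it has at most $d_-$ negative eigenvalues. At least two of its eigenvalues therefore lie in $[0,4\mathcal D]$. The singular values of $1-M=JK$ are the moduli of the eigenvalues of $K$, and $s(M)$ is the second smallest of them. Hence
$$\max_{M\in\mathcal R(L)}s(M)\le4\mathcal D\le8\,m_0[(\nabla f)^2/w].\tag{9}$$

It remains to average over the conductances $c$. Let $D_x:=\min_\eta|\sum_y\eta(y)c_{xy}|$, the minimum being over nonzero $\eta\in\{-1,0,1\}^{V_x}$. We have $\delta_x\ge D_x/(2\Delta)$. Fix an edge $\{x,y\}$ and condition on $c_{xy}$, which makes $D_x$ and $D_y$ independent.

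A signed sum of modulus at most $t<1$ must involve an edge other than $\{x,y\}$. So each signed sum is that small with conditional probability at most $2t/\epsilon$. Up to a global sign, there are at most $3^\Delta/2$ sums at each point. With $\kappa:=3^\Delta/\epsilon$, we obtain
$$\mathbb P[D_x\vee D_y\le t]\le(\kappa t)^2,$$
and this is trivially true for $t\ge1$. Integrating gives $\mathbb E[1/(D_x\vee D_y)]\le2\kappa$, so $\mathbb E[1/w(x,y)]\le8\Delta^3\kappa$. Since $f$ is deterministic, taking the expectation in (9) concludes the proof. ■

**Example 17** The obstruction can be produced deterministically on any connected simple graph of maximum degree $\Delta$. By Vizing's theorem, color the edges properly with $1,\dots,\Delta+1$. Give an edge of color $i$ the conductance $1+\epsilon2^{-i}$, where $0<\epsilon\le1/2$. A nontrivial signed sum at a point is an integer plus a term whose modulus lies in $[\epsilon2^{-\Delta-1},1/2]$. Therefore $\delta\ge\epsilon2^{-\Delta-2}/\Delta$.

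On the tori $\mathbb Z_q^k$, with $k$ and $\epsilon$ fixed, we have $\lambda(L)=O(q^{-2})$. So $\lambda(M)=O(q^{-2})$ uniformly over $M\in\mathcal R(L)$. By contrast, for $\epsilon=0$, $k=1$ and odd $q$, a gap equivalent to $\pi/q$ is attained [10, Section 4]. □

## 6 Continuous time

We end with the analogue of (2) for kinetic processes. For $\gamma>0$ and $s\ge0$, let $t\mapsto\varphi_t(s)$ be the solution of
$$\ddot\varphi+\gamma\dot\varphi+s\varphi=0,\qquad\varphi_0=1,\quad\dot\varphi_0=0.$$
For $s>0$, it is the position autocorrelation of a harmonic oscillator with friction $\gamma$ and frequency $\sqrt s$.

**Theorem 18** *Let $(Q_t)_{t\ge0}$ be a strongly continuous contraction semigroup on a complex Hilbert space, with generator $\mathcal L$. Let $J$ be a self-adjoint involution such that $Q_t^*=JQ_tJ$, and write $F_\pm:=(F\pm JF)/2$. Assume that for some $\gamma>0$,*
$$\forall\,F\in\mathrm{Dom}(\mathcal L),\qquad\mathrm{Re}\langle F,\mathcal LF\rangle\le-\gamma\|F_-\|^2.\tag{10}$$
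*Then for every $f$ with $Jf=f$, there is a nonnegative measure $\sigma$ on $[0,\infty)$, of mass $\|f\|^2$, such that*
$$\forall\,t\ge0,\qquad\langle f,Q_tf\rangle=\int\varphi_t(s)\,\sigma(ds).$$

**Proof**

The operator $J\mathcal L$ is self-adjoint. So for $F\in\mathrm{Dom}(\mathcal L)$, $z=x+iy$ and $G:=(z-\mathcal L)F$, we have
$$\mathrm{Re}\langle F,G\rangle\ge x\|F_+\|^2+(x+\gamma)\|F_-\|^2,\qquad\mathrm{Im}\langle F,JG\rangle=y(\|F_+\|^2-\|F_-\|^2).\tag{11}$$
If $y\ne0$, it follows that
$$\mathrm{Re}\langle F,G\rangle+\frac\gamma{2y}\,\mathrm{Im}\langle F,JG\rangle\ge\Big(x+\frac\gamma2\Big)\|F\|^2.$$
Thus for $x>-\gamma/2$ and $y\ne0$, both $z-\mathcal L$ and its adjoint $J(\bar z-\mathcal L)J$ are bounded below. The resolvent set of $\mathcal L$ also contains $(0,\infty)$, so it contains
$$\mathcal O:=\{\mathrm{Re}\,z>-\gamma/2\}\setminus(-\gamma/2,0].$$
The map $z\mapsto w:=z(z+\gamma)$ is a conformal bijection from $\mathcal O$ onto $\mathbb C\setminus(-\infty,0]$ which preserves the sign of the imaginary part. Define on the latter set the holomorphic function
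$$\Psi(w):=\frac{\langle f,(z-\mathcal L)^{-1}f\rangle}{z+\gamma}.$$
Apply (11) with $G=f=Jf$. For $z>0$, it shows that $\Psi(w)\ge0$. For $y>0$, it gives
$$-|z+\gamma|^2\,\mathrm{Im}\,\Psi(w)=y\,\mathrm{Re}\langle F,f\rangle+(x+\gamma)\,\mathrm{Im}\langle F,f\rangle\ge y(2x+\gamma)\|F_+\|^2\ge0.$$

A function holomorphic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and with nonpositive imaginary part on the upper half-plane, is a Stieltjes function [20, Chapter 7]. This means that
$$\Psi(w)=c+\int_{[0,\infty)}\frac{\sigma(ds)}{w+s}$$
for some $c\ge0$ and some nonnegative measure $\sigma$. As $z\to+\infty$, we have $w\Psi(w)=z\langle f,(z-\mathcal L)^{-1}f\rangle\to\|f\|^2$. So $c=0$ and $\sigma$ has mass $\|f\|^2$. We have obtained
$$\forall\,z>0,\qquad\int_0^\infty e^{-zt}\langle f,Q_tf\rangle\,dt=\int\frac{z+\gamma}{z^2+\gamma z+s}\,\sigma(ds).$$
The last integrand is the Laplace transform of $\varphi_t(s)$, and $|\varphi_t(s)|\le1$. Fubini's theorem and the injectivity of the Laplace transform conclude the proof. ■

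**Example 19** Let $\Phi$ be a smooth potential on $\mathbb R^k$, bounded below and with $e^{-\Phi}$ integrable. Consider the stationary Langevin dynamics
$$dX_t=Y_t\,dt,\qquad dY_t=-\nabla\Phi(X_t)\,dt-\gamma Y_t\,dt+\sqrt{2\gamma}\,d\mathcal B_t,$$
where $\mathcal B$ is a Brownian motion, and let $J$ reverse the velocity. The smooth compactly supported functions form a core for the generator in $\mathbb L^2$ of the Gibbs measure [12, Section 5.2]. On this core, integration by parts gives $\mathcal L^*=J\mathcal LJ$ and $\mathrm{Re}\langle F,\mathcal LF\rangle=-\gamma\|\nabla_yF\|^2$. The Gaussian Poincaré inequality in the velocity then yields (10).

Hence for every real $f\in\mathbb L^2(e^{-\Phi}dx)$, there is a nonnegative measure $\sigma$ such that
$$\mathbb E[f(X_0)f(X_t)]=\int\varphi_t(s)\,\sigma(ds).$$
No convexity of $\Phi$ is needed: each position autocorrelation is exactly a mixture of those of harmonic oscillators with the same friction $\gamma$. □
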